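# Asymptotic Minimax Sharpe Ratios for a Class of Gaussian Graphical Models and the Limits of Graphical Least Squares Portfolios

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphical least squares and its hybrid version build tangency portfolios from $N$ observations on $v>N$ assets. This paper determines the best expected out-of-sample Sharpe ratio that any method can guarantee, for independent Gaussian observations with $v/N\to\gamma$ and a fixed population Sharpe ratio $\theta$. The limit is found exactly for connected decomposable graphs with one clique of size about $\kappa N$ and all other cliques and all separators of size about $\sigma N$, where $0\le\sigma\le\kappa<\min(1,\gamma)$. A reweighted graphical least squares rule attains it. If a clique is as large as the sample, the limit is zero. For connected graphs of treewidth $o(N)$, the limit does not depend on the graph, and an exhaustive search attains it without knowing the graph. For these graphs, an unknown covariance matrix costs nothing exactly when $\theta^2\le\sqrt\gamma$. On a star graph, the original graphical least squares portfolio falls strictly below the limit for every $\theta$ and $\gamma$.

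**Keywords:** Decomposable Graph; Graphical Least Squares; Minimax Bound; Sharpe Ratio; Tangency Portfolio.

## 1 Introduction

### 1.1 Portfolio selection and its relation with graphical least squares

Let the excess returns of $v$ assets have mean $\mu$ and covariance matrix $\Sigma$. A portfolio $w$ has Sharpe ratio
$$\mathrm{SR}(w)=\frac{w'\mu}{\sqrt{w'\Sigma w}},\qquad \mathrm{SR}(0)=0,$$
and the largest possible value is $\theta=(\mu'\Sigma^{-1}\mu)^{1/2}$. Up to scale, the sample tangency portfolio is obtained by regressing a vector of ones on the $N\times v$ return matrix $\mathbf x$ (Britten-Jones, 1999).

This regression is unavailable when $N<v$. The graphical least squares estimator (GLSE) of Aldahmani and Dai (2015) replaces it by regressions on the cliques $\mathcal C$ and separators $\mathcal S$ of a decomposable graph:
$$\hat\beta=\Big[\sum_{C\in\mathcal C}[(\mathbf x_C'\mathbf x_C)^{-1}]^\Gamma-\sum_{S\in\mathcal S}[(\mathbf x_S'\mathbf x_S)^{-1}]^\Gamma\Big]\mathbf x'\mathbf 1. \tag{1}$$
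Here $[\cdot]^\Gamma$ denotes padding with zeros. Aldahmani, Dai and Zhang (2019) introduced a hybrid version (HGLSE), which penalizes one large clique $C^*$ and selects the graph from the data. They report better out-of-sample Sharpe ratios than ridge regression on stock market data. We ask how much further any method could go.

### 1.2 Out-of-sample performance with $N<v$ and its challenges

When $v/N\to\gamma<1$, the squared Sharpe ratio of the sample tangency portfolio tends to $(1-\gamma)\theta^4/(\theta^2+\gamma)$; see Ao et al. (2019) and Kan et al. (2024). Rules based on sparse concentration matrices have consistency guarantees under sparsity and eigenvalue conditions (Callot et al., 2021; Caner et al., 2023). These results concern particular rules. Optimality results exist for other problems, such as estimating $\theta^2$ when the optimal weights are sparse (Fan et al., 2019), and covariance shrinkage in spiked models with a given mean forecast (Donoho and Ghorbani, 2018).

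The closest earlier work is Da et al. (2024). In a factor model with randomly drawn alphas, they bound the Sharpe ratio of every feasible arbitrage strategy through the posterior mean of the alphas. We borrow this idea. A graphical model brings further difficulties: it need not contain common factors, it may have of order $N^2$ unknown regression coefficients, and its graph may be unknown. We know of no earlier exact minimax Sharpe ratio for such models with $N<v$.

### 1.3 The new results and paper structure

We work with Gaussian returns, fixed $\theta$ and $v/N\to\gamma$, and impose no eigenvalue bounds. Theorem 3.1 gives the minimax Sharpe ratio for a known connected decomposable graph in which all separators, and all cliques but one, have asymptotically the same relative size. This covers trees, banded graphs, and hybrid graphs whose large clique is a fixed fraction of $N$ below one. Theorem 4.1 shows that for connected graphs of treewidth $o(N)$, knowing the graph does not improve the guarantee.

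Section 2 gives the notation and two lemmas. Section 3 treats known graphs and Section 4 unknown graphs. Section 5 compares the GLSE with the optimum, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

The rows of $\mathbf x$ are independent copies of $x\sim N_v(\mu,\Sigma)$, with $\Sigma$ positive definite. Throughout, $\theta>0$ is fixed and $v/N\to\gamma\in(0,\infty)$.

For a graph $g$ on $V=\{1,\dots,v\}$, let $\mathcal P(g)$ consist of the laws with $\mu'\Sigma^{-1}\mu=\theta^2$ and $(\Sigma^{-1})_{ij}=0$ for all distinct non-adjacent $i,j$. A *rule* is a measurable map $\hat w$ from the data to $\mathbb R^v$. We do not require its weights to sum to one, so our upper bounds also cover rules that do. The minimax Sharpe ratio is
$$M_N(g)=\sup_{\hat w}\ \inf_{P\in\mathcal P(g)}E_P\,\mathrm{SR}(\hat w).$$

For $A\subset V$, put $t_A=\mu_A'\Sigma_A^{-1}\mu_A$. Let $\bar x_A$ be the sample mean and $W_A$ the centred matrix of sums of squares and products. For positive definite matrices, $B\approx_\epsilon B'$ means $e^{-\epsilon}B'\preceq B\preceq e^{\epsilon}B'$.

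Graph terminology follows Lauritzen (1996). In a decomposable graph, any clique can begin a perfect ordering, and the separators do not depend on the ordering. A *sequence rooted at a separator $S$* is a perfect ordering $C_1,\dots,C_q$ of the cliques with $S\subset C_1$, preceded by $C_0=S$. Put $H_j=C_0\cup\dots\cup C_j$, $S_0=\emptyset$ and $S_j=C_j\cap H_{j-1}$. Each $S_j$ with $j\ge1$ is a separator. The clique decomposition of $\Sigma^{-1}$ gives
$$\sum_{j=0}^q(t_{C_j}-t_{S_j})=\theta^2, \tag{2}$$
with nonnegative terms.

We use two standard facts.

**(F1)** If $W$ is Wishart $W_a(n,I)$, then $|z|^2/z'W^{-1}z\sim\chi^2_{n-a+1}$ for fixed $z\ne0$. For $n>a+3$,
$$EW^{-1}=\frac{I}{n-a-1},\qquad EW^{-2}=\frac{(n-1)I}{(n-a)(n-a-1)(n-a-3)}$$
(Muirhead, 1982; von Rosen, 1988).

**(F2)** The singular values of an $n\times a$ standard Gaussian matrix, $a\le n$, lie within $\sqrt a+y$ of $\sqrt n$ with probability at least $1-2e^{-y^2/2}$ (Davidson and Szarek, 2001).

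### 2.2 Basic idea

With $n=N-1$ and $a=|A|$, define the local portfolio
$$u_A=(n-a-1)\,[W_A^{-1}\bar x_A]^\Gamma,\qquad u_\emptyset=0.$$
The factor $n-a-1$ is the one used in the unbiased estimator of a decomposable concentration matrix (Wiesel et al., 2010). It makes the increments $d_j=u_{C_j}-u_{S_j}$ orthogonal in expectation. They can therefore be shrunk separately, in the spirit of the fund combinations of Kan and Zhou (2007). Put
$$\omega_a=\frac{(n-1)(n-a-1)}{(n-a)(n-a-3)},\qquad \nu_A=\omega_a\Big(t_A+\frac aN\Big),\qquad \phi_A=\frac{2t_A^2}{n-a-3}+\frac{\omega_at_A}{N}.$$

**Lemma 2.1.** *Let $g$ be decomposable, $N>\max|C|+4$ and $P\in\mathcal P(g)$. For a rooted sequence and constants $\lambda_j$, the portfolio $w=\sum_{j=0}^q\lambda_jd_j$ satisfies*
$$E\,w'\mu=\sum_j\lambda_j(t_{C_j}-t_{S_j}),\qquad E\,w'\Sigma w=\sum_j\lambda_j^2(\nu_{C_j}-\nu_{S_j}),$$
$$\mathrm{Var}(w'\mu)=\sum_j\lambda_j^2(\phi_{C_j}-\phi_{S_j}).$$

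The root and the weights will be chosen on a small hold-out sample.

**Lemma 2.2.** *Let $\mathcal L$ be a fixed union of $J$ subspaces of dimension at most $d$. Let $\mathbf x_0$ be a sample of size $n_0$, with mean $\bar x_0$ and covariance $\hat\Sigma_0$ (divisor $n_0$), where $d+\log J=o(n_0)$. There is $\epsilon\to0$, depending only on $(d,J,n_0)$, such that with probability at least $1-\epsilon$, all $w\in\mathcal L$ satisfy*
$$|w'(\bar x_0-\mu)|\le\epsilon\sqrt{w'\Sigma w},\qquad e^{-\epsilon}w'\Sigma w\le w'\hat\Sigma_0w\le e^{\epsilon}w'\Sigma w.$$
*On this event, a minimizer of $|\mathbf 1-\mathbf x_0w|^2$ over $\mathcal L$ has Sharpe ratio at least $\max_{\mathcal L}\mathrm{SR}-O(\epsilon(1+\theta))$.*

*Proof.* Both lemmas are proved in Appendix A. □

## 3 The minimax Sharpe ratio for a known graph

### 3.1 The general form

**Condition 3.1.** *The constants $\sigma,\kappa$ satisfy $0\le\sigma\le\kappa<\min(1,\gamma)$. The graph $g=g_N$ is connected and decomposable, and has a clique $C^*$ with $|C^*|/N\to\kappa$. Uniformly over all other cliques $C$ and all separators $S$, we have $|C|/N\to\sigma$ and $|S|/N\to\sigma$.*

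Trees have $\sigma=\kappa=0$, and banded graphs have $\sigma=\kappa$. A hybrid graph with one large clique and otherwise small cliques has $\sigma=0<\kappa$.

For $\rho_0,\rho_1,\rho_2\ge0$, put $\psi=(1+\rho_0)/(1-\sigma)$ and
$$\nu_0=\frac{\rho_0+\sigma}{1-\sigma},\qquad \nu_1=\frac{\rho_1+(\kappa-\sigma)\psi}{1-\kappa},\qquad \nu_2=\frac{\rho_2+(\gamma-\kappa)\psi}{1-\sigma}.$$
With $0/0=0$, define
$$\mathcal A(\sigma,\kappa)=\min_{\rho_0+\rho_1+\rho_2=\theta^2}\Phi,\qquad \Phi=\frac{\rho_0^2}{\nu_0}+\frac{\rho_1^2}{\nu_1}+\frac{\rho_2^2}{\nu_2}. \tag{3}$$
The three terms belong to the best separator, the large clique and the remaining assets. Raising $\rho_0$ makes the separator a better investment, but it also raises the noise level $\psi$ for the other assets.

**Algorithm 1** (reweighted graphical least squares)

1. Hold out $n_0=\lceil\sqrt N\rceil$ rows $\mathbf x_0$, and compute the $u_A$ from the other rows.
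2. For each separator $S$, take a sequence rooted at $S$. Let $L_S$ be the span of three portfolios: $u_S$, the increment $d_j$ with $C_j=C^*$, and the sum of the other increments with $j\ge1$.
3. Return a minimizer of $|\mathbf 1-\mathbf x_0w|^2$ over $\bigcup_SL_S$.

This takes polynomial time and does not use $\theta$.

**Theorem 3.1.** *Under Condition 3.1, $M_N(g)\to\sqrt{\mathcal A(\sigma,\kappa)}$. The worst-case expected Sharpe ratio of Algorithm 1 over $\mathcal P(g)$ has the same limit.*

*Proof.* Appendix B shows that the algorithm attains this value. Appendix C shows that no rule exceeds it. □

**Remark 1.** The limit does not depend on how the cliques are arranged. In the hard cases, neighbouring separators span almost the same portfolios. A path can then behave like a star, and a banded graph like a model with $\sigma N$ observed factors.

### 3.2 Small cliques

Suppose for comparison that $\Sigma$ is known. After whitening, $\bar x$ is a Bayes rule for the uniform prior on $|\mu|=\theta$, and its performance is constant on that sphere. It is therefore minimax, and its squared Sharpe ratio tends to $\theta^4/(\theta^2+\gamma)$.

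**Proposition 3.1.**
$$\mathcal A(0,0)=\begin{cases}\dfrac{\theta^4}{\theta^2+\gamma},&\theta^2\le\sqrt\gamma,\\[2ex] \theta^2-\dfrac{\gamma(1+\theta^2)}{(1+\sqrt\gamma)^2},&\theta^2>\sqrt\gamma.\end{cases}$$
*In the second case the value is strictly below $\theta^4/(\theta^2+\gamma)$. Also, $\mathcal A(0,\kappa)<\mathcal A(0,0)$ whenever $0<\kappa<\min(1,\gamma)$.*

*Proof.* For $b>0$, the map $\rho\mapsto\rho^2/(\rho+b)$ has derivative below one. Hence $\rho_1=0$ at the minimum whenever $\kappa=\sigma$. For $\sigma=\kappa=0$, write $t=\rho_0$ and $\rho=\theta^2-t$. Then
$$\Phi=t+\frac{\rho^2}{\rho+\gamma(1+t)}=\theta^2-\Big[\frac1\rho+\frac1{\gamma(1+t)}\Big]^{-1}. \tag{4}$$
The bracket is strictly convex in $t$, and is stationary at $1+t=(1+\theta^2)/(1+\sqrt\gamma)$. This point has $t>0$ exactly when $\theta^2>\sqrt\gamma$. Otherwise the optimum is $t=0$. This proves the first two claims, and shows that $\rho>0$ at the optimum.

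For the last claim, split this $\rho$ as $\rho_1=\rho\kappa/\gamma$ and $\rho_2=\rho-\rho_1$ in (3). The result is $t+(1-\kappa^2/\gamma)\rho^2/(\rho+\gamma(1+t))$, which is smaller than (4). □

### 3.3 A clique as large as the sample

The ridge penalty allows the HGLSE to be computed when $|C^*|\ge N$. In that regime the graphical assumption alone gives no asymptotic guarantee, whichever method is used.

**Proposition 3.2.** *If $g_N$ is any graph containing a complete set of size at least $(1-o(1))N$, then $M_N(g_N)\to0$.*

*Proof.* See Appendix C.4. □

## 4 Graph structure selection

Let $\mathcal G_k$ consist of the subgraphs of decomposable graphs on $V$ whose cliques have at most $k$ vertices. These are the graphs of treewidth below $k$.

**Condition 4.1.** *A bound $k=o(N)$, $k\ge2$, is known, and the true graph belongs to $\mathcal G_k$.*

This permits non-decomposable graphs. For example, planar graphs have treewidth $O(\sqrt v)$, by the separator theorem of Lipton and Tarjan (1979).

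Put $h=\lceil\sqrt{kv}\rceil$, $\ell=h\log(ev/h)$ and $n_0=\lceil\sqrt{N\ell}\rceil$. Then $\ell=o(n_0)$ and $n_0=o(N)$. There are $e^{O(\ell)}$ subsets of $V$ of size at most $3h$. Let $\epsilon$ be given by Lemma 2.2 for their coordinate subspaces.

**Algorithm 2** (unknown graph)

1. Split the sample into parts of sizes $n_0$, $N_1=N-2n_0$ and $n_0$.
2. Let $\hat\Sigma$ be the sample covariance of the first part. Choose a positive definite $\tilde\Sigma$, Markov with respect to some graph in $\mathcal G_k$, with $\tilde\Sigma_T\approx_\epsilon\hat\Sigma_T$ whenever $|T|\le3h$. If none exists, take $\tilde\Sigma=I$.
3. For each $F$ with $|F|\le2h$, put $D=V\setminus F$. In the second part, regress $x_D$ on $(1,x_F)$ and let $\hat\alpha$ be the vector of intercepts. Let $L_F$ be spanned by the individual assets in $F$ and the portfolio $[(\tilde\Sigma^{-1})_{DD}\,\hat\alpha]^\Gamma$.
4. With $\mathbf x_0$ the third part, return a minimizer of $|\mathbf 1-\mathbf x_0w|^2$ over $\bigcup_FL_F$.

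The constraints in step 2 are semialgebraic, so the choice can be made measurably. The search is exhaustive, and we make no claim of computational efficiency.

**Theorem 4.1.** *Under Condition 4.1, Algorithm 2 satisfies*
$$\inf_{g\in\mathcal G_k}\ \inf_{P\in\mathcal P(g)}E_P\,\mathrm{SR}(\hat w)\to\sqrt{\mathcal A(0,0)}.$$
*For every sequence of connected graphs $g_N\in\mathcal G_k$, the value $M_N(g_N)$ has the same limit.*

*Proof.* See Appendix D. □

**Remark 2.** The algorithm need not recover the graph, and no minimum edge strength is assumed. The requirement $k=o(N)$ cannot be relaxed: by Theorem 3.1 and Proposition 3.1, a single known clique of size $\kappa N$ already lowers the value.

## 5 Comparison with the GLSE

Consider the star with centre $1$, and let
$$x_1\sim N(\sqrt t,1),\qquad x_i=\sqrt{\rho/(v-1)}+b_ix_1+\xi_i\quad(i\ge2), \tag{5}$$
where $t+\rho=\theta^2$. The $b_i$ are arbitrary, and the $\xi_i$ are standard normal and independent of each other and of $x_1$.

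**Proposition 5.1.** *Under (5), the GLSE (1) computed with the star graph satisfies*
$$\mathrm{SR}(\hat\beta)\ \xrightarrow{P}\ R(t)=\frac{t+\rho/(1+t)}{\sqrt{t\,(1-\rho/(1+t))^2+\rho+\gamma(1+t)}}.$$
*For all $\theta,\gamma>0$, we have $\min_tR(t)<\sqrt{\mathcal A(0,0)}$. For fixed $\gamma$, $\min_tR(t)\to0$ as $\theta\to\infty$.*

*Proof.* See Appendix E. □

For example, take $\gamma=4$ and $\theta^2=2$. Algorithms 1 and 2 guarantee $\sqrt{2/3}\approx0.816$ in the limit, while $R(1)\approx0.493$. Dividing by $\hat\beta'\mathbf 1$ can only reverse the sign of the Sharpe ratio.

The proposition does not conflict with the unbiasedness theorem of Aldahmani, Dai and Zhang (2019). That theorem assumes regressions without intercepts between the covariates, whereas here the mean is unrestricted.

## 6 Conclusion

For the Gaussian models considered, formula (3) is the exact limit on the worst-case Sharpe ratio of any portfolio method. For connected graphs of treewidth $o(N)$, an unknown graph costs nothing asymptotically, and an unknown covariance costs nothing up to the threshold $\theta^2=\sqrt\gamma$.

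Our hard cases can be badly conditioned, so eigenvalue bounds might raise the value. We have not determined the value for graphs whose separators have several different sizes of order $N$. We also leave open whether Theorem 4.1 can be attained in polynomial time.

## A Proofs of Lemmas 2.1 and 2.2

*Proof of Lemma 2.1.* The sample mean is independent of $W_A$. Whitening and (F1) therefore give
$$E\,u_A'\mu=t_A,\qquad E\,u_A'\Sigma u_A=\nu_A,\qquad \mathrm{Var}(u_A'\mu)=\phi_A.$$
The first of these proves the first claim.

Fix $j\ge1$, and write $C=C_j$, $S=S_j$, $R=C\setminus S$ and $r=|R|$. By the Markov property, $x_R=\alpha+Bx_S+e$, where $e\sim N(0,\Omega)$ is independent of $x_{H_{j-1}}$. Let $\hat\alpha$, $\hat B$ and $W_{R|S}$ be the least squares estimates and the residual sum of squares matrix. Block inversion gives
$$[W_C^{-1}\bar x_C]^\Gamma=[W_S^{-1}\bar x_S]^\Gamma+\Big[\binom{-\hat B'}{I}W_{R|S}^{-1}\hat\alpha\Big]^\Gamma.$$

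Condition on $\mathbf x_{H_{j-1}}$. Then $W_{R|S}\sim W_r(n-|S|,\Omega)$ is independent of $(\hat\alpha,\hat B)$, and its inverse has mean $\Omega^{-1}/(n-|C|-1)$. With $\Delta=\hat B-B$, we have $\hat\alpha=\alpha+\bar e-\Delta\bar x_S$. Here $\bar e$ and $\Delta$ are independent and centred, and $E\,\Delta'\Omega^{-1}\Delta=rW_S^{-1}$. Since $n-|C|-1+r=n-|S|-1$, it follows that
$$E(d_j\mid\mathbf x_{H_{j-1}})=\Big[\binom{-B'}{I}\Omega^{-1}\alpha\Big]^\Gamma.$$

The right side is a fixed portfolio. Its return $\alpha'\Omega^{-1}(\alpha+e)$ is uncorrelated with $x_{H_{j-1}}$. Hence, if $z$ is a square-integrable function of $\mathbf x_{H_{j-1}}$ supported on $H_{j-1}$, then
$$E\,z'\Sigma d_j=0,\qquad \mathrm{Cov}(z'\mu,d_j'\mu)=0.$$
Taking $z=d_l$ with $l<j$ removes the cross terms. Taking $z=u_{S_j}$ gives $E\,d_j'\Sigma d_j=\nu_{C_j}-\nu_{S_j}$ and $\mathrm{Var}(d_j'\mu)=\phi_{C_j}-\phi_{S_j}$. □

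*Proof of Lemma 2.2.* Whiten each subspace and put $y=(n_0(d+\log J))^{1/4}$. Apply (F2) to the centred sample, and the bound $P(|Z|>\sqrt d+y)\le e^{-y^2/2}$ to the standardized mean. Since $\sqrt d+y=o(\sqrt{n_0})$, $y\to\infty$ and $\log J=o(y^2)$, a union bound proves the first claim.

Let $\widehat{\mathrm{SR}}$ be the sample Sharpe ratio. Then
$$\min_{c\ge0}|\mathbf 1-c\,\mathbf x_0w|^2=\frac{n_0}{1+\widehat{\mathrm{SR}}(w)_+^2}.$$
So the minimizer maximizes $\widehat{\mathrm{SR}}$ over $\mathcal L$. On the stated event, $\widehat{\mathrm{SR}}$ is uniformly within $O(\epsilon(1+\theta))$ of $\mathrm{SR}$ on $\mathcal L$. □

## B Proof of Theorem 3.1: the value is attained

Take any sequence $P_N\in\mathcal P(g_N)$, and root at a separator $S$ with the largest $t_S$. Split the sum (2) into $\rho_0=t_S$, the term $\rho_1$ belonging to $C^*$, and the remainder $\rho_2$. By passing to subsequences, we may assume that these converge. We use the same symbols for their limits.

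Apply Lemma 2.1 with sample size $N-n_0\sim N$. Note that
$$\omega_a=\frac{n-1}{3}\Big(\frac1{n-a}+\frac2{n-a-3}\Big).$$
Write $c=|C_j|$, $s=|S_j|$ and $\delta_j=t_{C_j}-t_{S_j}$. Uniformly in $j$,
$$\omega_c\sim\frac1{1-c/N},\qquad \omega_c-\omega_s\sim\frac{(c-s)/N}{(1-c/N)(1-s/N)}.$$
Therefore
$$\nu_{C_j}-\nu_{S_j}=\frac{1+o(1)}{1-c/N}\Big(\delta_j+\frac{c-s}{N}\cdot\frac{1+t_{S_j}}{1-s/N}\Big),\qquad \phi_{C_j}-\phi_{S_j}=O\Big(\frac{\delta_j}N+\frac{c-s}{N^2}\Big).$$

We have $t_{S_j}\le t_S$ for all $j$. Summing, the three portfolios spanning $L_S$ have expected variances at most $\nu_0+o(1)$, $\nu_1+o(1)$ and $\nu_2+o(1)$.

Give them the weights $\rho_l/\nu_l\in[0,1]$, and call the resulting portfolio $w$. By Lemma 2.1,
$$E\,w'\mu\to\Phi>0,\qquad \mathrm{Var}(w'\mu)=O(1/N),\qquad \limsup E\,w'\Sigma w\le\Phi.$$
For fixed $0<\delta<\Phi$, the event $\mathcal E=\{w'\mu>\Phi-\delta\}$ has probability tending to one. Hölder's inequality gives
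$$E\big[1_{\mathcal E}(w'\Sigma w)^{-1/2}\big]\ge P(\mathcal E)^{3/2}(E\,w'\Sigma w)^{-1/2}.$$
Since $\mathrm{SR}\ge-\theta$ and $\delta$ is arbitrary,
$$\liminf E\,\mathrm{SR}(w)\ge\sqrt\Phi\ge\sqrt{\mathcal A(\sigma,\kappa)}.$$

Finally, apply Lemma 2.2 to the hold-out rows, conditionally on the others, with $d=3$ and $J\le v$. The output of Algorithm 1 has expected Sharpe ratio at least $E\,\mathrm{SR}(w)-o(1)$. □

## C Proof of Theorem 3.1: no rule does better

### C.1 A bound for recursive models

Consider the system
$$y_i=\alpha_i+b_i'y_{pa(i)}+\xi_i,\qquad pa(i)=\{1,\dots,k_i\},\quad 0\le k_i<i, \tag{6}$$
with independent standard normal $\xi_i$. The system is triangular, so the largest squared Sharpe ratio available from $y_1,\dots,y_j$ is $\sum_{i\le j}\alpha_i^2$.

We put nearly flat priors on the $b_i$, in the spirit of the triangular-group argument of James and Stein (1961). We also use the posterior independence of the equations (Spiegelhalter and Lauritzen, 1990).

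**Lemma C.1.** *Suppose that the $s_i=k_i/N$ are uniformly bounded away from one. Let $p_i\ge0$ satisfy $\sum_ip_i=\theta^2$ and $\max_{i\ge2}p_i=O(1/N)$. Put $T_i=1+\sum_{j\le k_i}p_j$ and*
$$Q=p_1+\sum_{i\ge2}\frac{(1-s_i)\,p_i^2}{p_i+T_i/(N(1-s_i))}.$$
*There is a prior on the laws (6) with $|\alpha|=\theta$ under which the average Sharpe ratio of every rule is at most $\sqrt Q+o(1)$, uniformly over rules.*

*Proof.* **Step 1: the prior.** Put $\alpha_1=\sqrt{p_1}$. Independently for $i\ge2$, draw $\alpha_i\sim N(0,p_i)$ and $b_i\sim N(0,L_i^2I)$. Choose the constants $L_i$ successively, so large that
$$L_i^{-2}I\preceq\mathrm{Cov}(y_{pa(i)}) \tag{7}$$
has prior probability at least $1-N^{-2}$. This is possible because the right side is positive definite and depends only on earlier parameters.

We enforce $|\alpha|=\theta$ in Step 5. Until then, probabilities refer to the joint law of the parameters and the data $\mathbf y$.

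**Step 2: good events.** Let $G_i$ be the Gram matrix of the sample columns $\mathbf 1,\boldsymbol\xi_1,\dots,\boldsymbol\xi_{k_i}$. Let $\mathrm{RSS}_i=\min_b|\mathbf 1+\mathbf y_{pa(i)}b|^2$. For a suitable constant $c_0>0$, let $\mathcal E_i$ be the event that (7) holds and
$$G_i\succeq c_0NI,\qquad \Big|\mathrm{tr}\,G_i^{-1}-\frac{s_i}{1-s_i}\Big|\le N^{-1/4},\qquad \Big|\frac N{\mathrm{RSS}_i}-\frac{T_i}{1-s_i}\Big|\le N^{-1/4}.$$

We claim that all the $\mathcal E_i$ hold together with probability tending to one. By rotation invariance, the column $\mathbf 1$ in $G_i$ may be replaced by an independent Gaussian column rescaled to length $\sqrt N$. The rescaling factor is $1+O(N^{-1/3})$ outside an event of probability $o(1/N)$. The first bound then follows from (F2).

By (F1), each diagonal entry of the inverse of the unscaled Gram matrix has the law $1/\chi^2_{N-k_i}$. Chi-squared tail bounds and a union bound give the second.

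For the third, given the parameters, $N/\mathrm{RSS}_i-1$ has the law of
$$\chi^2_{k_i}\Big(N\sum_{j\le k_i}\alpha_j^2\Big)\Big/\chi^2_{N-k_i},$$
where the numerator is noncentral. Kolmogorov's inequality gives
$$\max_l\Big|\sum_{j\le l}(\alpha_j^2-p_j)\Big|=O_P(N^{-1/2}). \tag{8}$$
Chi-squared tail bounds now prove the claim.

**Step 3: the Sharpe ratio of an arbitrary rule.** The prior and the likelihood both factorize over $i$. So the pairs $(\alpha_i,b_i)$ are independent and Gaussian under the posterior. Call their means $(\bar\alpha_i,\bar b_i)$. The posterior precision of the $i$th pair is the quadratic form
$$(a,b)\mapsto|a\mathbf 1+\mathbf y_{pa(i)}b|^2+|b|^2/L_i^2+a^2/p_i. \tag{9}$$
If $\alpha_i$ is deterministic, the last term is replaced by the constraint $a=0$.

Identify an affine function of a future return $y$ with its coefficient vector in the basis $1,\xi_1,\dots,\xi_v$. Denote these basis vectors by $e_0,e_1,\dots,e_v$. The $e_0$ coordinate is the mean, and the squared length of the remaining coordinates is the variance. Then
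$$y_i-\bar b_i'y_{pa(i)}=\bar\alpha_ie_0+e_i+\eta_i,\qquad \eta_i=(\alpha_i-\bar\alpha_i)+(b_i-\bar b_i)'y_{pa(i)}.$$

Let $\mathcal F_i$ be generated by all the data and the parameters of the first $i$ equations. Then $\mathcal E_i\in\mathcal F_{i-1}$. Given $\mathcal F_{i-1}$, the vector $\eta_i$ is centred Gaussian in the span of $e_0,\dots,e_{k_i}$. Call its covariance $\Lambda_i$.

In these coordinates the first term of (9) has matrix $G_i$. On $\mathcal E_i$, the second has matrix at most $I$, by (7). The last has rank one. Hence, on $\mathcal E_i$,
$$\Lambda_i\preceq\frac{I}{c_0N},\qquad \mathrm{tr}\,\Lambda_i=\mathrm{tr}\,G_i^{-1}+O(1/N)=\frac{s_i}{1-s_i}+o(1). \tag{10}$$
Redefine $\eta_i$ and $\Lambda_i$ to be zero off $\mathcal E_i$. With probability tending to one, this changes nothing.

By a triangular change of basis, the return of any nonzero portfolio chosen from the data equals $\sum_iz_i(y_i-\bar b_i'y_{pa(i)})$, where $z$ depends only on the data. Scale it so that $|z|=1$. On $\bigcap_i\mathcal E_i$ this return is
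$$(z'\bar\alpha)e_0+U_v,\qquad U_i=\sum_{j\le i}z_j(e_j+\eta_j).$$

The $e_0$ coordinate of $U_i$ is a martingale, and by (10) its final second moment is $O(1/N)$. Since $e_i$ is orthogonal to $U_{i-1}$ and to $\eta_i$,
$$|U_v|^2=\sum_iz_i^2(1+\mathrm{tr}\,\Lambda_i)+\sum_iZ_i,\qquad Z_i=z_i^2(|\eta_i|^2-\mathrm{tr}\,\Lambda_i)+2z_iU_{i-1}'\eta_i.$$
The $Z_i$ are martingale differences. The same identity for partial sums gives $E(|U_i|^2\mid\mathcal F_0)=O(1)$. Also,
$$E(Z_i^2\mid\mathcal F_{i-1})=2z_i^4\,\mathrm{tr}\,\Lambda_i^2+4z_i^2\,U_{i-1}'\Lambda_iU_{i-1}=O\big(z_i^2(1+|U_{i-1}|^2)/N\big).$$
Thus $E(\sum_iZ_i)^2=O(1/N)$.

The portfolio therefore has mean $z'\bar\alpha+o_P(1)$ and variance $\sum_iz_i^2/(1-s_i)+o_P(1)$. The last sum is at least one. By the Cauchy–Schwarz inequality, uniformly over rules,
$$\mathrm{SR}(\hat w)\le(1+o_P(1))\Big(\sum_i(1-s_i)\bar\alpha_i^2\Big)^{1/2}+o_P(1). \tag{11}$$

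**Step 4: the posterior means.** For $i\ge2$, (9) shows that the posterior variance of $\alpha_i$ is $p_i/(1+p_ir_i)$, where
$$r_i=\min_b\big\{|\mathbf 1+\mathbf y_{pa(i)}b|^2+|b|^2/L_i^2\big\}.$$
On $\mathcal E_i$, the second term in braces is at most $1/(c_0N)$ times the first. Hence $r_i=(1+o(1))N(1-s_i)/T_i$.

Given only the first $i-1$ data columns, $\bar\alpha_i$ is centred normal with variance $p_i^2/(p_i+1/r_i)\le p_i$. Consequently
$$\sum_{i\ge2}(1-s_i)\Big(\bar\alpha_i^2-\frac{p_i^2}{p_i+1/r_i}\Big)$$
is a sum of martingale differences, with variance at most $2\sum_{i\ge2}p_i^2=O(1/N)$. The sum in (11) is thus $Q+o_P(1)$, and $\mathrm{SR}(\hat w)\le\sqrt Q+o_P(1)$.

**Step 5: normalization.** Replace each law $P$ by the law $P^\circ$ with intercepts $\theta\alpha/|\alpha|$. This multiplies $\mu$, and hence every Sharpe ratio, by $\theta/|\alpha|$. For any event $\mathcal B$ of the sample, the Cauchy–Schwarz inequality applied to the likelihood ratio gives
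$$P^\circ(\mathcal B)\le P(\mathcal B)^{1/2}\exp\{N(|\alpha|-\theta)^2/2\}.$$
By (8), the exponent is bounded in prior probability, and $\theta/|\alpha|\to1$ in prior probability. So $\mathrm{SR}(\hat w)\le\sqrt Q+o_P(1)$ also holds under the normalized prior, uniformly over rules. Since now $|\mathrm{SR}|\le\theta$, we may take expectations. □

### C.2 The choice of prior variances

Let $c^*=|C^*|$. Put $m=1$ if $\sigma=0$, and otherwise let $m$ be the smallest separator size. As $g$ is connected, every separator has at least $m$ vertices. In (6), take
$$k_i=i-1\quad(i\le c^*),\qquad k_i=m\quad(i>c^*). \tag{12}$$
Let $(\rho_0,\rho_1,\rho_2)$ minimize (3).

We first describe how to spread a mass $\rho$ over an interval $[a,b]$, with $0\le a<b<1$, starting from a level $\tau\ge1$. Put
$$\nu=\frac{\tau+\rho}{1-b}-\frac{\tau}{1-a},\qquad \lambda=\frac\rho\nu<1-b,\qquad T(s)=\tau\,\frac{1-\lambda/(1-a)}{1-\lambda/(1-s)}.$$
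The function $T$ is smooth and nondecreasing near $[a,b]$, with $T(a)=\tau$ and $T(b)=\tau+\rho$. Since $T-\lambda T/(1-s)$ is constant, $T'=\lambda\,(T/(1-s))'$.

With $p_i=T'(i/N)/N$, the corresponding terms of $Q$ form a Riemann sum converging to
$$\int_a^b\frac{(1-s)T'^2}{T'+T/(1-s)}\,ds=\int_a^b\lambda T'\,ds=\frac{\rho^2}{\nu}. \tag{13}$$

Now choose the $p_i$ as follows.

- For $i\le m$, use (13) on $[0,\sigma]$ with $\tau=1$ and $\rho=\rho_0$. This gives $\nu=\nu_0$. If $\sigma=0$, set $p_1=\rho_0$ instead.
- For $m<i\le c^*$, use (13) on $[\sigma,\kappa]$ with $\tau=1+\rho_0$ and $\rho=\rho_1$. This gives $\nu=\nu_1$. If $\kappa=\sigma$, then $\rho_1=0$ by the proof of Proposition 3.1, and we set these $p_i$ to zero.
- For $i>c^*$, set $p_i=\rho_2/(v-c^*)$. These terms of $Q$ sum to $\rho_2^2/\nu_2+o(1)$.

Rescale by a factor $1+o(1)$ so that $\sum_ip_i=\theta^2$. Then $Q\to\mathcal A(\sigma,\kappa)$.

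### C.3 Transfer to the graph $g$

Fix $N$. Take a perfect ordering beginning with $C^*$, and number the vertices in order of first appearance. Put $F=\{1,\dots,m\}$. For $m<i\le c^*$, let $F_i=F$. If $i>c^*$ first appears in $C_j$, let $F_i$ be any $m$-subset of $S_j$. In both cases $F_i$ precedes $i$, and $F_i\cup\{i\}$ is complete.

Let $a_i=(1,i,\dots,i^{m-1})'$. Any $m$ of these vectors are linearly independent. So for an $m$-set $B$ there is a unique vector $f_B(x)$, linear in $x_B$, with $a_l'f_B(x)=x_l$ for all $l\in B$. For $\delta>0$, define the known invertible linear change of variables
$$y_F=f_F(x),\qquad y_i=\frac{x_i-a_i'f_{F_i}(x)}{\delta}\quad(i>m).$$
By induction, $x_i-a_i'y_F$ is $\delta$ times a linear form in $y_1,\dots,y_i$ that does not depend on $\delta$. Hence
$$f_{F_i}(x)=y_F+\delta\,\Psi_i(y_1,\dots,y_{i-1})$$
for fixed linear maps $\Psi_i$.

Let $P$ be a law of the form (6), (12) with $|\alpha|=\theta$. Define $P_\delta$ by keeping the equations with $i\le c^*$, and using
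$$y_i=\alpha_i+b_i'f_{F_i}(x)+\xi_i\qquad(i>c^*).$$
This system is still triangular, so its largest Sharpe ratio is $\theta$. For $i>c^*$, the law of $x_i$ given its predecessors depends only on $x_{F_i}$. The density of $x$ therefore factorizes over complete sets of $g$, and its law belongs to $\mathcal P(g)$.

As $\delta\to0$, the mean and covariance of $y$ under $P_\delta$ converge to those under $P$. The laws of the sample then converge in total variation, and the Sharpe ratio converges uniformly over portfolios. So the expected Sharpe ratios under $P_\delta$ and $P$ differ by an amount that tends to zero uniformly over rules. This difference is at most $2\theta$.

Rules for $x$ correspond one-to-one to rules for $y$, with equal Sharpe ratios. Integrating over the prior of Lemma C.1 and letting $\delta\to0$ by dominated convergence gives
$$M_N(g)\le\sqrt{\mathcal A(\sigma,\kappa)}+o(1).$$
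With Appendix B, this proves Theorem 3.1. □

### C.4 Proof of Proposition 3.2

Fix $0<\kappa<1$, and number a complete set of size $\lfloor\kappa N\rfloor$ first. In (6), take $k_i=i-1$ on this set, and $k_i=p_i=0$ elsewhere. These laws are Markov with respect to $g_N$. Lemma C.1 and (13), on $[0,\kappa]$ with $\tau=1$ and $\rho=\theta^2$, give
$$\limsup M_N(g_N)\le\Big(\frac{(1-\kappa)\theta^4}{\theta^2+\kappa}\Big)^{1/2}.$$
Let $\kappa\uparrow1$. The rule $\hat w=0$ shows that $M_N\ge0$. □

## D Proof of Theorem 4.1

A connected graph contains a spanning tree, whose model is contained in its own. Trees satisfy Condition 3.1 with $\sigma=\kappa=0$, and belong to $\mathcal G_k$. Theorem 3.1 therefore bounds both quantities in Theorem 4.1 by $\sqrt{\mathcal A(0,0)}+o(1)$. It remains to show that Algorithm 2 attains this value uniformly.

**Step 1: a separating set.** Every graph in $\mathcal G_k$ has a set of at most $h$ vertices whose removal leaves components of size at most $h$. We recall the standard argument.

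Root a junction tree of a decomposable supergraph with cliques of size at most $k$. While more than $h$ vertices remain, take a lowest clique whose subtree contains more than $h$ remaining vertices. Add that clique to the separating set, and discard the vertices of its subtree. Each component cut off in this way consists of remaining vertices of one child subtree, so it has at most $h$ vertices. There are at most $v/h$ rounds, and the separating set has size at most $kv/h\le h$.

**Step 2: local agreement gives global agreement.** By Lemma 2.2, with probability tending to one the true $\Sigma$ is feasible in step 2 of the algorithm. Then $\tilde\Sigma_T\approx_{2\epsilon}\Sigma_T$ whenever $|T|\le3h$. Condition on such a first sample.

Let $F$ be the union of separating sets for the true and fitted graphs. Then $|F|\le2h$. Put $D=V\setminus F$, and let
$$\Omega=((\Sigma^{-1})_{DD})^{-1},\qquad \tilde\Omega=((\tilde\Sigma^{-1})_{DD})^{-1}$$
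be the two conditional covariances given $x_F$. They are block diagonal with respect to partitions $\pi$ and $\tilde\pi$ of $D$, whose blocks have size at most $h$.

Schur complements are monotone and homogeneous. Hence $\tilde\Omega_B\approx_{2\epsilon}\Omega_B$ for every $B\subset D$ with $|B|\le h$.

Let a superscript $\pi$ mean that all entries outside the blocks of $\pi$ are set to zero. Let $\pi\wedge\tilde\pi$ be the common refinement. Then
$$\tilde\Omega=\tilde\Omega^{\tilde\pi}\approx_{2\epsilon}\Omega^{\tilde\pi}=\Omega^{\pi\wedge\tilde\pi}\approx_{2\epsilon}\tilde\Omega^{\pi\wedge\tilde\pi}=\tilde\Omega^{\pi}\approx_{2\epsilon}\Omega^{\pi}=\Omega.$$
Thus $\tilde\Omega\approx_{6\epsilon}\Omega$, even if the fitted graph is wrong.

**Step 3: the space $L_F$ contains a good portfolio.** Let $\alpha$ be the population intercept of $x_D$ on $x_F$. Put $t=t_F$ and $\zeta=\Omega^{-1/2}\alpha$, so that $\rho=|\zeta|^2=\theta^2-t$.

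Given the columns $\mathbf x_F$ of the second sample,
$$z=\Omega^{-1/2}\hat\alpha\sim N\Big(\zeta,\ \frac{1+\hat t}{N_1}I\Big),\qquad \hat t=N_1\bar x_F'W_F^{-1}\bar x_F.$$
Lemma 2.2 gives $\hat t=t+o_P(1)$, and $|D|/N_1\to\gamma$. Hence
$$z'\zeta=\rho+o_P(1),\qquad |z|^2=\rho+\gamma(1+t)+o_P(1).$$

For $a=\tilde\Omega^{-1}\hat\alpha$, Step 2 gives $|\Omega^{1/2}a-z|=o_P(1)$. Within $L_F$, the portfolio $a$ can be hedged exactly against $x_F$. The largest squared Sharpe ratio in $L_F$ is therefore
$$t+\frac{(a'\alpha)^2}{a'\Omega a}=t+\frac{\rho^2}{\rho+\gamma(1+t)}+o_P(1)\ge\mathcal A(0,0)-o_P(1),$$
by (4).

**Step 4: selection.** There are $e^{O(\ell)}$ candidate spaces, each of dimension at most $2h+1$. They are independent of the third sample. Lemma 2.2 gives $\mathrm{SR}(\hat w)\ge\sqrt{\mathcal A(0,0)}-o_P(1)$. All error terms are uniform in $g$ and $P$, and $|\mathrm{SR}|\le\theta$. Taking expectations completes the proof. □

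## E Proof of Proposition 5.1

Put $\alpha_i=\sqrt{\rho/(v-1)}$ for $i\ge2$, and let $\Pi$ be the projection orthogonal to $\mathbf x_1$. Define
$$\beta_0=\frac{\mathbf x_1'\mathbf 1}{|\mathbf x_1|^2},\qquad z_i=\frac{\mathbf 1'\Pi\mathbf x_i}{|\Pi\mathbf x_i|^2},\qquad \varepsilon_i=\frac{\mathbf x_1'\boldsymbol\xi_i}{|\mathbf x_1|^2}.$$
Block inversion on each clique $\{1,i\}$ in (1) shows that the future return is
$$\hat\beta'x=\big(\beta_0(1-z'\alpha)-z'\varepsilon\big)x_1+z'(\alpha+\xi).$$

In probability, $\beta_0\to\sqrt t/(1+t)$ and $\mathbf 1'\Pi\mathbf 1/N\to1/(1+t)$. Also $\max_{i\ge2}\big||\Pi\mathbf x_i|^2/N-1\big|\to0$ in probability. Given $\mathbf x_1$, the numerators of the $z_i$ are independent $N(\alpha_i\mathbf 1'\Pi\mathbf 1,\ \mathbf 1'\Pi\mathbf 1)$ variables. It follows that
$$(1+t)\,z'\alpha\xrightarrow{P}\rho,\qquad (1+t)^2|z|^2\xrightarrow{P}\nu:=\rho+\gamma(1+t).$$

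Given $\mathbf x_1$, the vector $\varepsilon\sim N(0,I/|\mathbf x_1|^2)$ is independent of $z$. So $z'\varepsilon\to0$ in probability. With $f=1-\rho/(1+t)$, the Sharpe ratio converges to
$$\frac{tf+\rho}{\sqrt{tf^2+\nu}}=R(t).$$

If $\theta^2\le\sqrt\gamma$, then $R(0)^2=\mathcal A(0,0)$. Differentiating with $\rho=\theta^2-t$ gives
$$(\log R^2)'(0)=-\frac{\theta^4+3\gamma}{\theta^2+\gamma}<0.$$
So $R(t)^2<\mathcal A(0,0)$ for small $t>0$.

If $\theta^2>\sqrt\gamma$, take the minimizer of (4), for which $t,\rho>0$. The Cauchy–Schwarz inequality gives $R(t)^2\le t+\rho^2/\nu=\mathcal A(0,0)$. Equality would require $f=\nu/\rho$, which is impossible because $f<1<\nu/\rho$.

Finally, for $\theta>1$ take $t=\theta$. Then $R(\theta)\sim2\theta^{-1/2}\to0$ as $\theta\to\infty$. □
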